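\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Vs}{\mathcal{V}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\1}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Almost Global Splay State Stabilization of Pulse Coupled Oscillators with a One-Way Link per Pair and Bounded Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note studies the splay state of $n$ identical pulse coupled oscillators when links are one-way and pulses are lost. The almost global stabilization theorem of Ferrante and Wang requires a lossless all-to-all network. We require only that, in each pair of oscillators, one hears at least one of any $B$ consecutive pulses of the other, with losses fixed independently of the state. An explicit phase response function, depending only on $n$ and $B$, makes the splay state almost globally asymptotically stable and locally exponentially stable in every such network. The function has two jumps and very small gains, so the result is one of feasibility. No pair can be exempted: if two oscillators are not linked, the other links can be oriented so that no phase response function works. We also show that the continuous functions of Ferrante and Wang tolerate outages of unbounded length if every pair has infinitely many two-way exchanges of five pulses, and that bounded losses alone can defeat them when $n\ge3$.
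\end{abstract}

\section{Introduction}
A pulse coupled oscillator (PCO) emits an anonymous pulse at the end of each cycle. On hearing a pulse, it shifts its phase by an amount given by a phase response function. A network of PCOs is in the \emph{splay state} when its phases are evenly spaced on the circle, which yields a decentralized round-robin schedule \cite{PHS}. In weak desynchronization \cite{PHS,PS}, by contrast, only the firing times are evenly spaced, and persistent phase jumps are needed to keep them so. The splay state is thus the natural target when pulses may be lost.

However, the results known to us on reaching the splay state from almost every initial condition assume that every oscillator hears every pulse. Building on \cite{PHS}, Ferrante and Wang \cite[Theorem~1]{FW} proved almost global asymptotic stability in this setting for a class of continuous phase response functions. Gao and Wang \cite{GW16,GW18} treated one-sided and two-sided piecewise linear responses. Anglea and Wang \cite{AW} allowed nonlinear and time-varying responses and rate limits. In \cite{FW}, other topologies are left open and are considered out of reach, in general, for this interaction mechanism. In \cite[Remark~8]{AW}, all-to-all coupling is described as necessary. Work on multi-hop networks \cite{DN,FSGH} uses oscillators with memory and aims at locally conflict-free schedules rather than at the splay state.

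In this note, we keep the mechanism of \cite{FW}: the oscillators are identical, have no state other than their phase, and use one deterministic phase response function. We show that a single unreliable one-way link per pair is enough.

\subsection*{Contribution}
The main result is Theorem~\ref{th:main}. Given $n$ and $B$, one explicit function stabilizes the splay state almost globally whenever each pair is joined, in at least one direction, by a link that never loses $B$ pulses in a row. The losses are otherwise arbitrary, but do not depend on the state. In particular, the theorem covers every \emph{semicomplete} digraph, that is, every digraph with at least one arc between any two nodes. Such a graph may have half the arcs of the all-to-all graph, and need not be strongly connected. The function is discontinuous at two points, and we give no bound on the transient far from the splay state.

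Theorem~\ref{th:nec} shows that the requirement of a link for each pair is sharp in two senses. If one pair is unlinked, some orientation of the other links defeats every phase response function. Moreover, every orientation then defeats all functions that do not overshoot the splay phases. Finally, Theorem~\ref{th:two} extends \cite[Theorem~1]{FW}, with its own class of functions, to unbounded outages separated by short two-way exchanges.

The proofs in \cite{FW,GW16,AW} rely on the invariance of the firing order, which fails here. Our design instead synchronizes the phases modulo one $n$-th of the cycle, called a slot, and moves an oscillator to the next slot when it detects a collision. Its ingredients have precedents. The $n$-th phase harmonic is used to describe splay states in \cite{SPL}, and the collision rule is linear probing \cite{Knuth}. Sarlette and Sepulchre \cite{SS} destabilized spurious equilibria on fixed undirected graphs with a coupling that increases near zero and decreases elsewhere; see also \cite{MT}. Their gradient argument is not available for directed, time-varying interactions, and Lemmas~\ref{lem:exp} and~\ref{lem:clusters} take its place.

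Section~I-A contains two linear estimates. Section~II states the problem, Section~III proves the results, and Section~IV gives networks on which the earlier designs fail.

{\small\textbf{Notation}: Throughout, $n\ge2$, $\Vs=\{1,\dots,n\}$, and $\mathbb N_0=\{0,1,\dots\}$. The vector $\1_S$ is the indicator of $S\subset\Vs$, and $\1=\1_{\Vs}$. For a vector $z$, $\osc z=\max_i z_i-\min_i z_i$. The distance from $a-b$ to $r\Z$ is $\dist_r(a,b)$. The distance from $x$ to a set $\A$ in the maximum norm is $|x|_\A$. A null set is a set of Lebesgue measure zero.}

\subsection{Preliminaries}
Let $N$ be a positive integer and $\alpha=1/(2N)$, so that $(1-\alpha)^N\ge1/2$. A \emph{step $j\to i$ of weight $a$} replaces $z_i$ with $z_i+a(z_j-z_i)$ and leaves the other entries unchanged. The pair $\{i,j\}$ \emph{occurs} in a list of steps if the list contains $j\to i$ or $i\to j$. The first lemma is the standard estimate for scrambling matrices \cite{Seneta}.

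\begin{lemma}\label{lem:avg}
Let $z\in\R^S$ undergo at most $N$ steps with weights in $[a_0,\alpha]$, where $a_0\ge0$. Between steps, let vectors be added whose values of $\osc$ sum to at most $\eta$. Then the oscillation never exceeds $\osc z+\eta$. If every pair in $S$ occurs, the final oscillation is at most $(1-a_0/2)\osc z+\eta$.
\end{lemma}
\begin{proof}
Each step is a stochastic matrix, and such matrices do not increase $\osc$. Hence the current vector is $Pz+e$ with $P$ stochastic and $\osc e\le\eta$, which gives the first claim. If $j\to i$ is one of the steps, the final product satisfies $P_{jj}\ge1/2$ and $P_{ij}\ge a_0/2$. Rows $i$ and $j$ then share a mass $a_0/2$, so $|(Pz)_i-(Pz)_j|\le(1-a_0/2)\osc z$.
\end{proof}

The second lemma shows that averaging within groups cannot cancel a weak repulsion between groups, whatever the directions of the steps. Its proof uses absolute probability vectors \cite{Seneta}.

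\begin{lemma}\label{lem:exp}
Let $0<\beta_1\le\beta_2$ satisfy
\begin{equation}\label{eq:beta}
384\,nN^3\beta_2^2\le\beta_1 .
\end{equation}
Let $\Ps$ be a partition of $\Vs$. Let $v(0),v(1),\ldots\in\R^n$ be generated by steps that have weight $\alpha$ within a block and weight in $[-\beta_2,-\beta_1]$ between blocks. Suppose that every pair occurs in any $N$ consecutive steps. If $v(0)$ is constant on each block and $\osc v(0)>0$, then $\osc v(k)$ is unbounded.
\end{lemma}
\begin{proof}
Fix a multiple $K$ of $N$. Let $P_k$ be the matrix of the step from $v(k)$ to $v(k+1)$ if this step is within a block, and the identity otherwise. For each block $S$, let $\pi^S(K)$ be the uniform probability row vector on $S$, and set $\pi^S(k)=\pi^S(k+1)P_k$ for $k<K$. These are probability vectors on $S$, and
\begin{equation}\label{eq:pi}
\pi^S_i(k)\ge(1-\alpha)\pi^S_i(k+1).
\end{equation}
Put $\mu_S(k)=\pi^S(k)v(k)$. A step within a block changes no $\mu_S$. A step $j\to i$ of weight $a$ between blocks, with $i\in S$, changes only $\mu_S$, by
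\begin{equation}\label{eq:mu}
\pi_i^S(k)\,|a|\,(v_i-v_j).
\end{equation}

Let $\Lambda=\max_S\mu_S-\min_S\mu_S$, and let $w$ be the largest oscillation of $v$ on a block. By \eqref{eq:beta}, $\beta_2\le1/(384nN^3)$. Thus $\kappa:=16N^2\beta_2\le1/6$ and $(1+\beta_2)^N\le2$. Suppose that $\Lambda>0$ and $w\le\kappa\Lambda$ at some $k\le K-N$. We claim that the values at $k+N$ satisfy
\begin{equation}\label{eq:cone}
w^+\le\kappa\Lambda,\qquad \Lambda^+\ge\Big(1+\frac{\beta_1}{8n}\Big)\Lambda .
\end{equation}

Initially $\osc v\le\Lambda+2w\le2\Lambda$, and a step multiplies $\osc v$ by at most $1+\beta_2$. So $\osc v\le4\Lambda$ during these $N$ steps, and the steps between blocks cause a total displacement of at most
\[
\eta:=4N\beta_2\Lambda=\alpha\kappa\Lambda/2 .
\]
Lemma~\ref{lem:avg}, applied to each block, gives $w^+\le(1-\alpha/2)\kappa\Lambda+\eta=\kappa\Lambda$. It also bounds the oscillation on each block by $\kappa\Lambda+\eta$ throughout. Each $\mu_S$ moves by at most $\eta$. Hence each $v_i$ with $i\in S$ stays within $\kappa\Lambda+2\eta\le3\kappa\Lambda/2$ of $\mu_S(k)$.

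Let $S'$ and $S''$ be blocks with the largest and the smallest $\mu_S(k)$. By \eqref{eq:mu}, no step decreases $\mu_{S'}-\mu_{S''}$ by more than $3\kappa\beta_2\Lambda$. Choose $i\in S'$ and $j\in S''$ with $\pi^{S'}_i(k+N)\ge1/n$ and $\pi^{S''}_j(k+N)\ge1/n$. By \eqref{eq:pi}, both probabilities are at least $1/(2n)$ throughout the $N$ steps. The pair $\{i,j\}$ occurs. In either direction, its step increases $\mu_{S'}-\mu_{S''}$ by at least $\beta_1(1-3\kappa)\Lambda/(2n)\ge\beta_1\Lambda/(4n)$. Since $3N\kappa\beta_2=48N^3\beta_2^2\le\beta_1/(8n)$, \eqref{eq:cone} follows.

At $k=0$ we have $w=0$ and $\Lambda=\osc v(0)$. By induction, $\osc v(K)\ge(1+\beta_1/(8n))^{K/N}\osc v(0)$, and $K$ is arbitrary.
\end{proof}

\section{Problem statement}
\subsection{System description}
Consider $n$ identical PCOs with natural frequency $\omega$. We multiply phases by $n/(2\pi)$ and time by $n\omega/(2\pi)$. Each phase $x_i$ then lies in $[0,n]$ and grows at unit rate, and a slot has length one. An oscillator whose phase reaches $n$ fires and resets to $0$. An oscillator that hears a pulse at phase $s$ moves to
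\[
F(s)=s+Q(s),
\]
where $Q$ is the phase response function. As in \cite{NWD}, $Q$ may be set-valued. We require that $F(s)$ be a nonempty subset of $[0,n]$.

The pulses of each oscillator are numbered $0,1,2,\dots$. A \emph{reception pattern} specifies, for each $j\in\Vs$ and $m\in\mathbb N_0$, the set $\Ls_j(m)\subset\Vs\setminus\{j\}$ of oscillators that hear pulse $m$ of $j$. The pattern does not depend on the state and is unknown to the oscillators. A fixed digraph without losses corresponds to sets $\Ls_j$ that do not depend on $m$. Let $B$ be a positive integer.

\begin{assumption}\label{as:link}
Each pair of oscillators can be ordered as $(i,j)$ so that $i$ hears at least one of any $B$ consecutive pulses of $j$.\hfill$\triangle$
\end{assumption}

\begin{remark}
Assumption~\ref{as:link} holds with $B=1$ for every semicomplete digraph, including the all-to-all graph. It holds with $B=n-1$ when every pulse reaches a single oscillator and each sender addresses the others in turn.
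\end{remark}

\subsection{Hybrid modeling}
We use the framework of \cite{GST}. Let $C=[0,n]^n$ and $D=\{x\in C:\max_i x_i=n\}$. The hybrid system $\Hy$ has state $(x,m)\in C\times\mathbb N_0^n$. The counters $m_j$ start at zero and serve only to index the pattern. For $x\in C$, the flow is $\dot x=\1$, $\dot m=0$. For $x\in D$, a jump selects any $j$ with $x_j=n$ and sets
\[
x_j^+=0,\quad m_j^+=m_j+1,\quad x_i^+\in F(x_i)\ \ \forall i\in\Ls_j(m_j),
\]
leaving the other variables unchanged. Jumps keep $x$ in $C$, so maximal solutions are complete. We omit the jump index and write $x(t)$.

\begin{remark}\label{rem:ties}
Simultaneous firings are processed here one at a time, whereas in \cite{FW} they are processed in a single jump. This makes no difference to Theorem~\ref{th:main}, whose proof shows that ties occur only from a null set and never near the splay state.
\end{remark}

\subsection{Splay state stabilization}
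For $x\in C$, let $V(x)$ be the minimum of $\osc z$ over all representations
\[
x_i\equiv z_i+c_i\pmod n,\qquad i\in\Vs,
\]
with $z\in\R^n$ and \emph{distinct} $c_1,\dots,c_n\in\Z/n\Z$. The splay states form the compact set $\A=\{x\in C:V(x)=0\}$, which is the set of \cite{FW} in our units. We have $V(x)\le2|x|_\A$. Conversely, $|x|_\A\le V(x)$ whenever $V(x)\le1/4$. To see this, let $x_l$ be a phase closest to $n\Z$. The other phases are at least $3/8$ from $n\Z$. For a minimizing $z$, the vector with entries $x_i+z_l-z_i$ therefore lies in $C$, and hence in $\A$.

\begin{definition}
The set $\A$ is \emph{stable} if for each $\varepsilon>0$ there is $\varepsilon'>0$ such that every solution with $|x(0)|_\A\le\varepsilon'$ satisfies $|x|_\A\le\varepsilon$ at all times. It is \emph{almost globally asymptotically stable} if it is stable and all maximal solutions converge to $\A$, both from a neighborhood of $\A$ and from almost every point of $C$.
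\end{definition}

\begin{problem}\label{prob}
Given $n$ and $B$, find one function $Q$ that makes $\A$ almost globally asymptotically stable for every pattern satisfying Assumption~\ref{as:link}.
\end{problem}

\section{Main Results}
\subsection{Phase response function}
Fix the constants
\[
\begin{gathered}
T=2nB,\qquad N=4n^3B,\qquad \alpha=1/(2N),\\
p=\lceil\log_2(8N)\rceil,\qquad \rho=6^{-n-1},\qquad \delta=\rho^2/16 .
\end{gathered}
\]
Let $g(s)=s^{-p}-(1-s)^{-p}$, and let $q$ be the $1$-periodic function with
\[
q(s)=\begin{cases}\alpha s,&|s|\le\delta,\\ \alpha\delta\,g(s)/g(\delta),&\delta\le s\le1-\delta.\end{cases}
\]
It is continuous and odd, and $|q|\le\alpha\delta$. It decreases on $[\delta,1-\delta]$ and vanishes at $1/2$. Consequently, $q(s)/s$ is nonincreasing on $(0,1/2]$ with values in $[0,\alpha]$. The proposed function is
\begin{equation}\label{eq:Q}
Q(s)=-q(s)+\begin{cases}n-1,&0\le s\le\rho,\\0,&\rho\le s\le n-\rho,\\-1,&n-\rho\le s\le n.\end{cases}
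\end{equation}
Both values are allowed at $\rho$ and $n-\rho$. Thus $Q$ has a closed graph, and $\Hy$ satisfies the hybrid basic conditions of \cite{GST}.

The \emph{correction} $-q(s)$ moves the phase a fraction at most $\alpha$ of the way to the nearest integer. We call the terms $n-1$ and $-1$ a \emph{forward hop} and a \emph{backward hop}. Modulo $n$, each is a delay of one slot. Observe that $F$ takes values in $(0,n)$ and maps $[1/2,n]$ into itself.

\begin{lemma}\label{lem:q}
The function $q$ has the following properties.
\begin{itemize}
\item[(a)] $q(2s)\le q(s)/(8N)$ for $s\in[\delta,1/4]$.
\item[(b)] There are $0<\beta_1\le\beta_2$ satisfying \eqref{eq:beta} such that $-\beta_2\le q'\le-\beta_1$ on $[\rho,1-\rho]$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $1-2s\le2(1-s)$, we have $g(2s)\le2^{-p}g(s)$, which gives (a). For (b), let $\gamma=\alpha\delta/g(\delta)$. From $g(\delta)\ge\delta^{-p}/2$ we get $\gamma\le\delta^{p+1}/N$. On $[\rho,1-\rho]$,
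\[
-q'(s)=\gamma p\big(s^{-p-1}+(1-s)^{-p-1}\big),
\]
so we may take $\beta_1=\gamma p$ and $\beta_2=2\gamma p\rho^{-p-1}$. Then
\[
384nN^3\beta_2^2/\beta_1\le96\,nN^2p\,16^{-p}\le96N^38^{-p}<1.\qedhere
\]
\end{proof}

\subsection{Nominal behavior}
In this subsection, $Q$ is given by \eqref{eq:Q} and Assumption~\ref{as:link} holds. A jump is \emph{regular} if, just before it, exactly one phase equals $n$ and none equals $\rho$ or $n-\rho$. A maximal solution is regular if all its jumps are. Its jumps then occur at distinct times.

\begin{lemma}\label{lem:null}
For each $j$, let $Z_j$ be a subset of $\Sigma_j=\{x\in C:x_j=0\}$ of $(n-1)$-dimensional measure zero. For almost every initial condition, the maximal solution is unique and regular, and no firing of any $j$ leaves $x$ in $Z_j$.
\end{lemma}
\begin{proof}
A solution is unique up to its first irregular jump. Fix a finite sequence of firing oscillators. The pattern determines who hears each of these pulses. As long as jumps are regular, the states before and after each jump are obtained from $x(0)$ by composing maps of three kinds:
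\begin{itemize}
\item the projection along $\1$ from $C$ to a face $\{x_j=n\}$;
\item a map from $\{x_j=n\}$ to $\Sigma_j$ that applies $F$ or the identity to each free coordinate;
\item the projection along $\1$ from $\Sigma_j$ to a face $\{x_l=n\}$, which is an affine isomorphism of hyperplanes.
\end{itemize}
Under each map, preimages of null sets are null. For the second kind, this holds because each branch of $F$ has slope at least $1-\alpha$, hence a Lipschitz inverse. Irregular states form a null subset of each face, and there are countably many finite firing sequences.
\end{proof}

Along a solution, write $x_i\equiv t+z_i+c_i\pmod n$, with an \emph{offset} $z_i\in\R$ and a \emph{label} $c_i\in\Z/n\Z$, both constant between receptions. When $i$ hears $j$, we have $x_i\equiv z_i-z_j+c_i-c_j$. The reception $j\to i$ therefore acts as
\begin{equation}\label{eq:z}
z_i^+=z_i+q(z_j-z_i),
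\end{equation}
and it lowers $c_i$ by one if there is a hop. On a regular solution, there is a hop exactly when $\dist_n(x_i,x_j)<\rho$. We may at any time add an integer to $z_i$ and subtract it from $c_i$. The receptions caused by one pulse do not affect one another, so we list them consecutively in the order of the receivers' indices.

Backward hops postpone firing, so we first show that no oscillator can be silenced.

\begin{lemma}\label{lem:time}
Along a regular solution, each interval $[t,t+T]$ contains fewer than $N$ receptions, and every pair occurs in $(t,t+T]$. In particular, every pair occurs in any $N$ consecutive receptions.
\end{lemma}
\begin{proof}
We first show that firings of one oscillator are more than $1/2$ apart. Otherwise, take the earliest firing, say of $i$, that follows the previous firing of the same oscillator within time $1/2$. In between, every other oscillator fires at most once. Also, $i$ makes at most one forward hop, because $F$ maps $[1/2,n]$ into itself. Its phase is thus at most $1/2+(n-1)+n\alpha\delta<n$, a contradiction.

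Hence time is unbounded, and $[t,t+T]$ contains at most $2Tn(n-1)<N$ receptions. The corrections in such an interval have total size at most $N\alpha\delta=\delta/2$.

Next we show that each oscillator fires in every closed interval of length $2n$. If $i$ does not, it makes at least $n$ backward hops in that interval. Let $t_1<\dots<t_n$ be the times of the first $n$. Each hop starts in $(n-\rho,n)$ and ends in $[n-1-\rho,n-1]$. Therefore $|t_{l+1}-t_l-1|\le2\rho$, and $i$ does not fire in $[t_l,t_l+1/2]$.

Let $t_l'$ be the first firing time at or after $t_l$ such that nobody fires in $(t_l',t_l'+2\rho]$, and let $j_l$ be the oscillator that fires at $t_l'$. An interval of length $2n\rho<1/2$ contains at most $n$ firings, so $t_l'\le t_l+2n\rho$. Hence $j_l\ne i$ and $t_1'<\dots<t_n'$.

The phase of $j_l$ reaches $2\rho$ before the next pulse. During the time $n$ following $t_l'$, corrections cannot bring it back to $[0,\rho]$, where a forward hop would be possible. So $j_l$ does not fire again before $t_l'+n-\delta/2$. Since
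\[
t_n'-t_1'\le n-1+4n\rho<n-\delta/2,
\]
the oscillators $i,j_1,\dots,j_n$ are all distinct, which is impossible.

It follows that $(t,t+T]$ contains $B$ consecutive pulses of each oscillator, and every pair occurs by Assumption~\ref{as:link}. Finally, $N$ consecutive receptions beginning at time $t$ include all receptions in $(t,t+T]$.
\end{proof}

The next result shows that the offsets separate into clusters that never break up.

\begin{lemma}\label{lem:clusters}
For each regular solution there is a partition $\Ps$ of $\Vs$ such that, from some reception on,
\begin{equation}\label{eq:clusters}
\begin{aligned}
\dist_1(z_i,z_j)&\le\delta&&\text{for $i,j$ in the same block},\\
\dist_1(z_i,z_j)&\ge5\rho&&\text{for $i,j$ in different blocks}.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
In this proof, time is counted in receptions, and distances and diameters refer to $\dist_1(z_i,z_j)$. Let $R_s=6^{s-1}\rho$, so that $R_s\le1/36$ for $s\le n$. Call a nonempty set $S\subset\Vs$ \emph{tight} at a given time if its diameter is at most $R_{|S|}$. Singletons are always tight.

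Choose a largest set $S_1$ that is tight infinitely often, then a largest such set $S_2\subset\Vs\setminus S_1$, and so on. This gives a partition with $|S_1|\ge|S_2|\ge\cdots$. We prove by induction on $l$ that, eventually, $S=S_l$ has diameter at most $\delta$ and is at distance at least $5R$ from its complement, where $R=R_{|S|}$.

At every sufficiently late time at which $S$ is tight, it is at distance at least $5R$ from its complement. For oscillators in earlier blocks, this is the induction hypothesis. Any other oscillator within $5R$ of $S$ would form with $S$ a larger tight set, and this happens only finitely often.

Consider the $N$ receptions that follow such a time, and let $\Delta\le R$ be the initial diameter of $S$. The total displacement is at most $\delta/2$, so the complement stays at distance at least $4R$. Its pulses displace the members of $S$ by a total of at most $\eta:=Nq(4R)>0$. By Lemma~\ref{lem:q}(a),
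\begin{equation}\label{eq:eta}
8\eta\le q(2R)\le\alpha\delta/2=q(\delta/2).
\end{equation}
Shift the offsets in $S$ by integers so that their oscillation is $\Delta$, and put $\Delta'=\Delta+\eta\le2R$. By induction and the first part of Lemma~\ref{lem:avg}, the oscillation stays at most $\Delta'$, and each reception within $S$ is a step with weight in $[q(\Delta')/\Delta',\alpha]$. By Lemmas~\ref{lem:avg} and~\ref{lem:time}, the final diameter satisfies
\[
\Delta^+\le\Delta-\frac{\Delta}{2\Delta'}\,q(\Delta')+\eta .
\]
If $\Delta\ge\delta/2$, then $\Delta/\Delta'\ge1/2$. Moreover, \eqref{eq:eta} gives
\[
q(\Delta')\ge\min\{q(\delta/2),q(2R)\}\ge8\eta,
\]
so $\Delta^+\le\Delta-\eta$. If $\Delta<\delta/2$, then $\Delta^+\le\delta/2+\eta$.

In both cases $S$ is tight again, so the argument can be repeated. After finitely many repetitions, the diameter is at most $\delta/2+\eta$ at the start of every group of $N$ receptions, and at most $\delta/2+2\eta\le\delta$ at all times. Then $S$ is always tight, and so it remains at distance at least $5R$ from its complement.
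\end{proof}

\begin{lemma}\label{lem:hops}
A regular solution has finitely many hops, and eventually
\begin{equation}\label{eq:sep}
\dist_n(x_i,x_j)\ge5\rho\qquad\text{for all }i\ne j .
\end{equation}
\end{lemma}
\begin{proof}
Consider the solution once \eqref{eq:clusters} holds. Shift the offsets by integers so that $|z_i-z_j|\le\delta$ within each block. This persists, by \eqref{eq:clusters} and $|q|\le\alpha\delta$. A reception now causes a hop if and only if the sender and the receiver are in the same block and have the same label.

The sender keeps its label, so the set of labels used by a block never shrinks. Just before a hop in that block, this set has at most $n-1$ elements. If the block had infinitely many hops, some label would therefore never be used by it. But each hop lowers a label by one modulo $n$, so no member could then hop $n$ times, a contradiction.

Every pair occurs after the last hop. Hence the labels within each block are distinct from then on, and $\dist_n(x_i,x_j)\ge1-\delta$ within blocks. Between blocks, \eqref{eq:sep} follows from \eqref{eq:clusters}.
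\end{proof}

We can now solve Problem~\ref{prob}.

\begin{theorem}\label{th:main}
Let $n\ge2$ and $B\ge1$, and let $Q$ be given by \eqref{eq:Q}. For every reception pattern satisfying Assumption~\ref{as:link}, the set $\A$ is almost globally asymptotically stable for $\Hy$. Moreover, every solution with $V(x(0))\le\delta$ satisfies
\begin{equation}\label{eq:rate}
V(x(t))\le\Big(1-\frac1{4N}\Big)^{t/T-1}V(x(0)).
\end{equation}
\end{theorem}
\begin{proof}
[Local behavior]: Let $V(x(0))\le\delta$, and choose distinct labels and offsets with $\osc z=V(x(0))$. While the labels are distinct and $\osc z\le\delta$, each firing finds all other phases within $\delta$ of $\{1,\dots,n-1\}$. The jump is then regular, there is no hop, and \eqref{eq:z} is a step of weight $\alpha$. By induction, the labels never change and $\osc z$ never increases. By Lemmas~\ref{lem:avg} and~\ref{lem:time}, $\osc z$ contracts by the factor $1-\alpha/2$ over each interval $(lT,(l+1)T]$. Since $V\le\osc z$, this proves \eqref{eq:rate}. The comparison between $V$ and $|\cdot|_\A$ gives stability and local attractivity.

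[Several clusters]: Fix $l\in\Vs$, $m\in\mathbb N_0^n$, and a partition $\Ps$ with at least two blocks. Let $E(l,m,\Ps)$ be the set of $x\in\Sigma_l$ for which the solution from $(x,m)$ is regular, has no hops, and always satisfies \eqref{eq:clusters} and \eqref{eq:sep}. These are countably many Borel conditions, so the set is Borel. We show that it is null in $\Sigma_l$. Lemma~\ref{lem:time} applies to these solutions, because Assumption~\ref{as:link} is unaffected by a shift of the counters.

Take a block $S$ that does not contain $l$. Suppose that $x$ and $x'=x+h\1_S$ both lie in $E(l,m,\Ps)$, with $0<h<\rho$. By \eqref{eq:sep}, their phases are in the same order. Corrections are too small to change the cyclic order. The two solutions therefore have the same sequence of firings, and hence the same sequence of receptions.

Let $z$ and $z'$ be their offsets, initialized at $x$ and $x'$ and indexed by receptions. For $i,j$ in the same block, $z_j-z_i$ and $z_j'-z_i'$ start in a common interval $[r-\delta,r+\delta]$ with $r\in\Z$. For $i,j$ in different blocks, they start in a common interval $[r+5\rho,r+1-5\rho]$. By \eqref{eq:clusters} and $|q|\le\alpha\delta$, they never leave these intervals. Thus $v=z'-z$ satisfies $\osc v\le1$ at all times.

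On the other hand, subtract the two copies of \eqref{eq:z} and apply the mean value theorem and Lemma~\ref{lem:q}(b). The vector $v$ evolves by steps of weight $\alpha$ within blocks and of weight in $[-\beta_2,-\beta_1]$ between blocks. As $v(0)=h\1_S$, Lemma~\ref{lem:exp} shows that $\osc v$ is unbounded, a contradiction. So every line parallel to $\1_S$ meets $E(l,m,\Ps)$ in a finite set. By Fubini's theorem, $E(l,m,\Ps)$ is null in $\Sigma_l$.

[One cluster]: Apply Lemma~\ref{lem:null} to the countable unions $Z_l=\bigcup_{m,\Ps}E(l,m,\Ps)$. For almost every initial condition, the solution is regular and no firing of any $l$ leaves it in $Z_l$. By Lemmas~\ref{lem:clusters} and~\ref{lem:hops}, its partition must then have a single block. So eventually $\osc z\le\delta$ after integer shifts, and the labels are distinct. Hence $V(x)\le\delta$, and the first part gives convergence to $\A$.
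\end{proof}

\begin{remark}
Compared with \cite[Theorem~1]{FW}, the wider class of networks has a price. The function $Q$ is discontinuous, and the exceptional null set depends on the pattern and is not explicit. Moreover, the attraction between distant clusters is very weak: $q(1/4)=2^{-\Theta(n\log(nB))}$. The constants were chosen for a short proof, and no claim is made about the length of the transient before \eqref{eq:rate} applies.
\end{remark}

\subsection{Necessity of a link for each pair}
Say that $Q$ \emph{does not overshoot} if, for each $k\in\{1,\dots,n-1\}$ and all $s$ near $k$, every value of $F(s)$ lies in the closed interval between $s$ and $k$. This holds for \eqref{eq:Q} and for the functions in \cite{FW,GW16,GW18}.

\begin{theorem}\label{th:nec}
The set $\A$ is not almost globally asymptotically stable in either of the following cases:
\begin{itemize}
\item[(a)] $Q$ is arbitrary, and the network is a fixed digraph in which two oscillators are heard by nobody;
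\item[(b)] $Q$ does not overshoot, and there are two oscillators neither of which ever hears the other.
\end{itemize}
\end{theorem}
\begin{proof}
Call the two oscillators $a$ and $b$. It suffices to show that, if $\A$ is stable, then $\dist_n(x_a,x_b)\le1/4$ holds forever from a nonempty open set of initial conditions.

(a) This is clear if there are no arcs. Otherwise, let $i$ hear $j$, fix $k\in\{1,\dots,n-1\}$, and take a point of $\A$ with $x_j=n$ and $x_i=k$. Fix an outcome of the jump for all oscillators other than $i$. Since $\A$ is stable, it is forward invariant. These oscillators therefore occupy all points of $\Z/n\Z$ except one, which we call $\sigma(k)\in\{1,\dots,n-1\}$. Changing $x_i$ alone does not affect them. By stability, all values of $F(s)$ tend to $\sigma(k)$ as $s\to k$. Choose $\varepsilon\in(0,1/8)$ so that, for every $k$, these values are within $1/8$ of $\sigma(k)$ when $|s-k|\le\varepsilon$.

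If some oscillator is heard by exactly one of $a,b$, then $\sigma$ is the identity. Indeed, suppose $\sigma(k)\ne k$. A point of $\A$ with that sender at $n$, the one that hears it at $k$, and the other at $\sigma(k)$ would jump out of $\A$.

Take $\bar x\in\A$ in the interior of $C$. Consider initial conditions near the point obtained from $\bar x$ by replacing $\bar x_b$ with $\bar x_a$. Nobody hears $b$, so the motion of the other oscillators is also part of a solution in which $b$ starts at $\bar x_b$. That solution starts near $\A$. The same is true if we instead restart $a$ at $\bar x_b$. For a small enough neighborhood, stability then shows that both $x_a$ and $x_b$ are within $\varepsilon$ of $\{1,\dots,n-1\}$ whenever a third oscillator fires.

If $\dist_n(x_a,x_b)\le1/4$ before such a firing, both phases are near the same $k$. If neither hears the pulse, they do not move. If one or both hear it, both end within $1/8$ of $\sigma(k)$. Flows and the firings of $a$ and $b$ do not change $\dist_n(x_a,x_b)$, so the inequality persists.

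(b) Give $a$ and $b$ the same label, give the others distinct labels different from it, and take offsets with small oscillation. These initial conditions form a set with nonempty interior. Every reception involves two different labels. As $Q$ does not overshoot, a reception moves the offset of the receiver to a point between its old value and the offset of the sender. Hence $\osc z$ never increases, and $\dist_n(x_a,x_b)\le\osc z$ stays small.
\end{proof}

\begin{remark}
Theorems~\ref{th:main} and~\ref{th:nec} give two exact characterizations. First, a fixed digraph admits almost global stabilization of $\A$ by a function that does not overshoot if and only if it is semicomplete. Second, every orientation of an undirected graph admits it by some function if and only if the graph is complete. For necessity in the second statement, orient all edges at two nonadjacent nodes toward those nodes. We make no claim about overshooting functions on other digraphs.
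\end{remark}

\subsection{Robustness analysis}
The jumps of \eqref{eq:Q} are not visited near $\A$. This yields a local bound on the effect of frequency errors that holds for all time.

\begin{proposition}
In the setting of Theorem~\ref{th:main}, let the flow be $\dot x=\1+d(t)$, where $d$ is measurable and $|d_i(t)|\le\bar d\le\delta/(40NT)$. Every solution with $V(x(0))\le\delta/2$ satisfies
\[
V(x(t))\le\Big(1-\frac1{4N}\Big)^{t/T-1}V(x(0))+10NT\bar d .
\]
\end{proposition}
\begin{proof}
Choose labels and offsets as in the first part of the proof of Theorem~\ref{th:main}. Now $\dot z=d$ during flows. As long as $\osc z\le\delta$, there are no hops and receptions are steps of weight $\alpha$. Hence $|z_i(t')-z_i(t)|\le\delta+\bar d\,|t'-t|$. It follows that firings of an oscillator are more than $1/2$ apart and occur in every interval of length $2n$. The conclusions of Lemma~\ref{lem:time} therefore hold.

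Apply Lemma~\ref{lem:avg} with $\eta=2T\bar d$ to successive intervals of length $T$. For $t\in(lT,(l+1)T]$, it gives
\[
\osc z\le\Big(1-\frac1{4N}\Big)^{l}V(x(0))+(8N+2)T\bar d\le\frac{3\delta}4 .
\]
So $\osc z$ never reaches $\delta$, and the bound holds for all $t$.
\end{proof}

We next determine losses that the continuous functions of \cite{FW} can tolerate. In our units, \cite[Theorem~1]{FW} assumes that $F$ is injective and that the following holds.

\begin{assumption}\label{as:FW}
The function $F$ is single-valued and continuous, $F(s)=s$ on $[0,n-1]$, and $n-1<F(s)<s$ on $(n-1,n]$.\hfill$\triangle$
\end{assumption}

The Lyapunov function $W$ below is, up to scaling, the index used in \cite{GW16} for all-to-all networks. Reading it as an uncovered length shows that it is monotone whoever hears a pulse.

\begin{theorem}\label{th:two}
Let Assumption~\ref{as:FW} hold. Then $\A$ is stable for every reception pattern. Suppose also that, for each pair, there are infinitely many $m$ such that each of the two oscillators hears pulses $m,\dots,m+4$ of the other. Then every maximal solution of $\Hy$ converges to $\A$.
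\end{theorem}
\begin{proof}
Let $\tau_i=t+n-x_i-nm_i$. This quantity starts in $[0,n]$ and changes only when $i$ hears a pulse, increasing by $x_i-F(x_i)\in[0,1)$. Pulse $m$ of $i$ is emitted at time $\tau_i+nm$, with the current value of $\tau_i$. Define
\[
U=\bigcup_{i\in\Vs}\big([\tau_i,\tau_i+1]+n\Z\big).
\]
Suppose that a pulse at time $t$ moves $\tau_i$. Modulo $n$, it moves from $t+s$ to $t+s'$ with $0\le s<s'<1$. The old interval of $i$ is covered by its new interval and the interval $[t,t+1]$ of the sender. So $U$ never shrinks.

Let $\ell_1,\dots,\ell_n$ be the gaps between neighboring phases on the circle. They sum to $n$, so the length per period not covered by $U$ is
\[
W=\sum_k\max\{\ell_k-1,0\}=\tfrac12\sum_k|\ell_k-1| .
\]
This function is continuous on $C$, vanishes exactly on $\A$, and never increases. Hence $\A$ is stable.

For convergence, we may assume that $W$ never vanishes. The sets $\R\setminus\operatorname{int}U$ are then nonempty, closed, periodic and nested, so they share a coset $b+n\Z$. Increments of $\tau_i$ are smaller than one, so $\tau_i+1$ cannot pass a point of this coset. Therefore $\tau_i$ increases to a limit $\tau_i^\infty\in[0,2n]$. Firings of one oscillator are at least $n$ apart. Thus $t\to\infty$, and every oscillator fires infinitely often.

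Suppose that $|\tau_i^\infty-\tau_j^\infty-nl|<1$ for some $i\ne j$ and $l\in\Z$. Then $|l|\le2$. There is $h\in(0,1)$ such that, for all large $m$, pulse $m+2$ of $i$ and pulse $m+2+l$ of $j$ are at most $h$ apart in time. When the first of the two is emitted, the other oscillator has phase at least $n-h$, since receptions never increase a phase. For infinitely many $m$ it hears that pulse, and its $\tau$ increases by at least $\min_{s\in[n-h,n]}(s-F(s))>0$. This contradicts convergence. The limits are thus at least one apart modulo $n$, so they are evenly spaced and $W\to0$.
\end{proof}

\begin{remark}
Theorem~\ref{th:two} contains \cite[Theorem~1]{FW}. On a lossless all-to-all network with $F$ injective, phases that are distinct on the circle remain distinct \cite[Lemma~2]{FW}. From such states no ties occur, and the two models have the same solutions. Convergence from coinciding phases, in contrast, depends on the convention of Remark~\ref{rem:ties}.
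\end{remark}

\section{Example}
Let $n\ge3$. The following networks satisfy Assumption~\ref{as:link}, so Theorem~\ref{th:main} applies to them. On each, every function allowed by \cite[Theorem~1]{FW} fails from an open set of initial conditions.

\subsection{One-way links}
Let $i$ hear $j$ exactly when $j<i$. The functions in \cite{FW,GW16,GW18,AW} all vanish on $[1,n-1]$. Suppose that oscillator $2$ has phase in $(1,2)$ when oscillator $1$ first fires. Then neither is ever shifted. Their phase difference stays at a noninteger value, so the solution does not approach $\A$.

\subsection{Alternating losses}
Take the all-to-all graph. Drop the even-numbered pulses on the links $1\to3$ and $3\to2$, and the odd-numbered pulses on $1\to2$ and $2\to3$. Every link delivers at least every second pulse.

Let $F$ be injective and satisfy Assumption~\ref{as:FW}, and put $f(s)=n-F(n-s)$. Then $f$ is increasing, and $s<f(s)<1$ on $[0,1)$. Let oscillator $1$ fire first, with oscillators $2$ and $3$ due to fire at lags satisfying
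\[
0<s_2<s_3<f(s_2).
\]
Give the other oscillators lags in $(2,n-1)$ that are more than one apart. These are open conditions.

In round $0$, the pulse of $1$ delays $2$ to the lag $f(s_2)>s_3$. So $3$ fires before $2$, and $2$ misses that pulse. In round $1$, the pulse of $1$ delays $3$ to the lag $f(s_3)>f(s_2)$. Now $2$ fires before $3$, and $3$ misses that pulse. No other reception has any effect. The new lags $f(s_2)$ and $f(s_3)$ satisfy the same inequalities, so the cycle repeats. Both lags tend to $1$, and oscillators $2$ and $3$ synchronize with each other. Thus the two-way exchanges in Theorem~\ref{th:two} cannot be replaced by a bound on consecutive losses.

\section{Conclusion}
Memoryless identical PCOs do not need all-to-all coupling to reach the splay state almost globally. A one-way link for each pair, with a known bound on consecutive state-independent losses, is sufficient. If the link directions are arbitrary, no pair can be left out. Two questions remain: whether a continuous phase response function can achieve the same result, and whether the transient can be made polynomial in $n$ and $B$.

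\end{document}
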